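# Robust quadratic discriminant analysis with any number of populations

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Anti-concentration; Classification error; Discriminant analysis; Gross-error model; Margin condition; Minimax rate; Stochastic localization.

*AMS subject classifications:* Primary 62G35; secondary 62H30, 60E15.

## ABSTRACT

The author studies how much outliers in the training sample can increase the classification error among $k$ normal populations in dimension $p$. The prior probabilities are known, and the means and covariance matrices are unknown. Any two populations are assumed to be at total variation distance at least $\Delta>0$. With $n$ observations per population and contamination level $\varepsilon$, the expected error of a robust quadratic rule exceeds the Bayes error by at most $(\varepsilon+p/\sqrt n)^{3/2}$, up to a constant depending on $\Delta$ and a power of the logarithm of this rate. The bound does not depend on $k$, on the priors, or on the conditioning of the covariance matrices. For $k,p\ge2$ and least favourable priors, no rule does better, apart from the logarithmic factor. The main step is a bound on near ties between the two largest discriminant scores that is uniform in $k$ and $p$.

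## RÉSUMÉ

L'auteur étudie l'effet de valeurs aberrantes sur l'erreur de classement entre $k$ populations normales de dimension $p$, de probabilités a priori connues et séparées deux à deux d'au moins $\Delta>0$ en variation totale. Avec $n$ observations par population et un taux de contamination $\varepsilon$, l'excès d'erreur moyen d'une règle quadratique robuste est au plus $(\varepsilon+p/\sqrt n)^{3/2}$, à une constante dépendant de $\Delta$ et à un facteur logarithmique près. Cette borne ne dépend ni de $k$, ni des probabilités a priori, ni du conditionnement des matrices de covariance. Pour $k,p\ge2$ et les probabilités a priori les moins favorables, elle est optimale au facteur logarithmique près.

## 1. INTRODUCTION

A discriminant rule is judged by how often it misclassifies new individuals, so its robustness should be measured on the same scale. We consider $k\ge2$ populations with nonsingular $p$-variate distributions $P_j=N(\mu_j,\Sigma_j)$ and known prior probabilities $\pi_j>0$. Let $f_j$ be $\pi_j$ times the density of $P_j$, and let $f_{(1)}(x)\ge f_{(2)}(x)$ be the two largest values among the $f_j(x)$.

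The total probability of misclassification (TPM) is minimized by the quadratic rule, which assigns $x$ to the population with the largest $f_j(x)$. A rule $\delta:\mathbb R^p\to\{1,\dots,k\}$ has *excess error*
$$\mathcal R(\delta)=\mathrm{TPM}(\delta)-\min_{\delta'}\mathrm{TPM}(\delta')=\int\{f_{(1)}(x)-f_{\delta(x)}(x)\}\,dx .$$
The training sample consists of independent observations, $n$ from each of the distributions
$$G_j=(1-\varepsilon)P_j+\varepsilon Q_j,\qquad 0\le\varepsilon<1/2, \tag{1}$$
where the $Q_j$ are arbitrary. The individuals to be classified are not contaminated.

Croux & Dehon (2001) computed the influence function of the TPM for Fisher's rule with two populations. It vanishes for equal priors, which is the case where their rule is optimal. They mention quadratic rules and the case $k>2$ as directions that their results do not cover. Croux & Joossens (2005) obtained influence functions for the quadratic rule with two populations, and Croux, Filzmoser & Joossens (2008) studied second order influence for linear rules. Robust quadratic rules for several populations are used in practice (Hubert & Van Driessen 2004).

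A vanishing influence function suggests that classification suffers less from outliers than estimation does. It is, however, an infinitesimal statement about one fixed model. With many populations there are many decision boundaries, and they might lie close to most of the data.

Let $d$ denote total variation distance. For a rule based on estimates $\hat P_j$, the classical inequality $\mathcal R\le2\sum_j\pi_jd(\hat P_j,P_j)$ is uniform in $k$, but only of first order (see Devroye, Györfi & Lugosi 1996). Finer results for two populations with unequal covariance matrices are given by Girard (2008) and Cai & Zhang (2021). For a common covariance matrix, Luo & Qi (2015) and Bing, Li & Wegkamp (2024) let $k$ grow, and their bounds deteriorate with $k$. Abramovich, Grinshtein & Levy (2021) obtain fast multiclass rates in the logistic model by assuming a margin condition in the sense of Mammen & Tsybakov (1999).

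In this paper the margin condition is proved, from the single assumption

**(S)** $\quad d(P_i,P_j)\ge\Delta$ for all $i\ne j$, where $0<\Delta<1$.

Section 2 gives this result, which holds uniformly in the number of populations, the dimension, the priors and the covariance matrices. Section 3 relates it to the classification error. In Section 4 we show that the worst-case minimax excess error is $(\varepsilon+p/\sqrt n)^{3/2}$ up to a logarithmic factor. Section 5 concludes, and the Appendix contains all proofs.

The letters $c,C$ denote positive absolute constants, and $c_\Delta$ denotes a positive constant depending only on $\Delta$. Their values may change from line to line.

## 2. THE MARGIN FUNCTION OF THE QUADRATIC DISCRIMINANT RULE

A small perturbation of the scores changes the decision only where the two best populations are nearly tied. We therefore define the *margin function*
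$$m(t)=\int_{\mathcal T_t}f_{(1)}(x)\,dx,\qquad \mathcal T_t=\{x:f_{(2)}(x)\ge e^{-t}f_{(1)}(x)\}.$$
This is the probability that the optimal rule classifies a new individual correctly, but with log-odds at most $t$ over the runner-up.

By a *quadratic* we mean a polynomial of degree at most two. Under any normal law, a nonzero quadratic $q$ with $L^2$ norm $\|q\|$ satisfies, for all $y>0$,
$$P(|q|>y\|q\|)\le Ce^{-cy}, \tag{2}$$
$$P(|q|\le y\|q\|)\le C\sqrt y. \tag{3}$$
See Janson (1997, Chapter 6) for (2) and Carbery & Wright (2001) for (3).

Applying (3) to each pair of populations gives $m(t)\le Ck\sqrt{t/\Delta}$, which is uninformative once $k\ge t^{-1/2}$. For linear scores, one can use the surface area bounds of Nazarov (2003) for convex sets, or the inequalities of Belloni, Fang & Shen (2024) for differences of Gaussian maxima. Here the classification regions need not be convex, and the scores are not Gaussian. Nevertheless, the factor $k$ can be removed.

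**Theorem 1.** *For any normal populations satisfying* (S), *any priors and all $0<t\le1$,*
$$m(t)\le C\sqrt t\,\{\Delta^{-1}+\log(1/t)\}^{22}.$$

The power $\sqrt t$ cannot be improved, as the examples in the proof of Theorem 3 show. We have not tried to optimize the exponent 22.

The proof needs two lemmas. The first compares nearby normal laws.

**Lemma 1.** *There is an absolute $\sigma_0>0$ with the following property. Let $P,Q$ be normal laws such that $\log(dQ/dP)$ has standard deviation $\sigma\le\sigma_0$ under $P$. Then $d(P,Q)\le C\sigma$, and every quadratic $q$ satisfies $c\|q\|_P\le\|q\|_Q\le C\|q\|_P$. The same comparison holds for standard deviations.*

The second says that only near-squares can come close to the bound (3).

**Lemma 2.** *Let $\ell$ exceed a sufficiently large absolute constant, and let $e^{-\ell}\le t\le1$. Let $q$ be a quadratic with standard deviation $\sigma\ge\ell^{-2}$ under a normal law. Then at least one of the following holds:*

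(i) $P(|q|\le t)\le\ell^{21}t$;

(ii) $q=\pm w^2+r$, *where $w$ is affine, $\ell^{-3}\le\operatorname{Var}w\le\sigma$, and $r$ is a quadratic with $\|r\|\le\ell^{-15}$.*

To prove Theorem 1, we reveal the observation gradually through Gaussian noise. This is the stochastic localization of Eldan (2013), in the form described by El Alaoui & Montanari (2022). Each pair of populations is examined at its own stopping time, when its log-odds are almost determined.

If a population has more than $t^{-1/2}$ serious competitors at these times, its posterior probability ends up negligible. Otherwise, a union bound handles the competitors of type (i). Those of type (ii) confine the narrower population of the pair to thin slabs. Either many of these slabs are nearly independent, or a few directions suffice to treat all of them by convexity.

## 3. INFLUENCE OF OUTLIERS ON THE CLASSIFICATION ERROR

Any estimators of location and scatter, for instance S-estimators, give fitted normal laws $\hat P_j$ and hence a plug-in quadratic rule.

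**Proposition 1.** *Let $\hat\delta$ be the quadratic rule based on the priors $\pi_j$ and normal laws $\hat P_j$. Put $d_j=d(\hat P_j,P_j)$. For $0<t\le1$,*
$$\mathcal R(\hat\delta)\le t\,m(t)+C\sum_j\pi_je^{-ct/d_j}.$$

The term $t\,m(t)$ is the usual one in margin arguments (Audibert & Tsybakov 2007). The next result shows that outliers can force a loss of this size on every rule. It uses the classical device of overlapping contamination neighbourhoods (Huber 1964; Chen, Gao & Ren 2018).

**Proposition 2.** *Take normal populations with margin function $m$. Append to population $j$ an independent coordinate with law $N(s_j\varepsilon,1)$, where the signs $s_j=\pm1$ are unknown. For every $n$ and every rule $\hat\delta$ based on a sample from* (1), *there are signs and contaminating distributions for which*
$$E\,\mathcal R(\hat\delta)\ge c\,\varepsilon\,m(\varepsilon).$$

Starting from two identical populations with equal priors gives a loss of order $\varepsilon$. Some separation is therefore necessary for a faster rate.

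Theorem 1 also applies to methods that do not fit normal laws, such as logistic discrimination. Let $\eta_j=f_j/\sum_lf_l$ be the posterior probabilities.

**Corollary 1.** *Assume* (S). *Let $\hat\eta(x)$ be any forecast of the class probabilities, with excess logarithmic loss $D=\sum_j\int f_j\log(\eta_j/\hat\eta_j)\in(0,1]$. The rule that maximizes $\hat\eta_j(x)$ has excess error at most*
$$CD^{3/5}\{\Delta^{-1}+\log(1/D)\}^{22}.$$

Without assumptions on the populations, Pinsker's inequality gives only the order $D^{1/2}$.

## 4. MINIMAX RATE FOR THE CLASSIFICATION ERROR

Let $\mathcal A$ be the class of sets $\{q\ge0\}$ with $q$ quadratic, and let $G_{j,n}$ be the empirical distribution of the $j$th sample. Following Yatracos (1985), choose a normal law $\hat P_j$ that minimizes
$$\sup_{A\in\mathcal A}|\hat P_j(A)-G_{j,n}(A)|$$
to within $1/n$. Denote the resulting quadratic rule by $\hat\delta^*$. It uses neither $\varepsilon$ nor $\Delta$. Put
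$$h=\min(1,\ \varepsilon+p/\sqrt n).$$

**Theorem 2.** *For all $k$, $p$, $n$ and priors, all normal populations satisfying* (S), *and all contaminating distributions in* (1),
$$E\,\mathcal R(\hat\delta^*)\le Ch^{3/2}\{\Delta^{-1}+\log(1/h)\}^{25}.$$

For given priors $\pi$, define
$$\mathcal M(\pi)=\inf_{\hat\delta}\ \sup\ E\,\mathcal R(\hat\delta).$$
The infimum is over all rules based on the training sample, whether quadratic or not. The supremum is over normal populations satisfying (S) and over the $Q_j$.

**Theorem 3.** *Let $0<\Delta<1$ and $n\ge1$.*

(a) *For all $k\ge2$, $p\ge2$ and $0\le\varepsilon<1/2$, there are priors for which $\mathcal M(\pi)\ge c_\Delta h^{3/2}$.*

(b) *If $0<\varepsilon<1/2$, $k=\lceil\varepsilon^{-1/2}\rceil$ and $p\ge k+1$, then $\mathcal M(\pi)\ge c_\Delta\varepsilon^{3/2}$ for equal priors.*

For $p\ge2$, the quantity $\sup_\pi\mathcal M(\pi)$ is thus of order $h^{3/2}$ up to a power of $\log(e/h)$, uniformly in $k\ge2$. Part (b) shows that equal priors do not improve the power of $\varepsilon$ when $k$ and $p$ are unrestricted.

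## 5. CONCLUSION

The absence of first order influence, found by Croux & Dehon (2001) for two equally likely populations, holds uniformly over all separated normal populations with known priors. In large samples, contamination of level $\varepsilon$ need cost no more than about $\varepsilon^{3/2}$ in classification error, however many populations there are. In the worst case, this cost cannot be avoided.

A logarithmic gap remains between Theorems 2 and 3. Because of its large exponent, our bounds identify the rate but are not useful numerical guarantees. We also assumed that the correct priors are used. With incorrect priors, the influence function of Croux & Dehon is in general nonzero.

We do not give an efficient algorithm for $\hat\delta^*$, but Proposition 1 accepts any normal fit. For example, the polynomial time estimator of Diakonikolas et al. (2019) has total variation error $O\{\varepsilon\log^{3/2}(1/\varepsilon)\}$ with high probability, from a sample of size polynomial in $p/\varepsilon$. With samples of that size, it also yields the order $\varepsilon^{3/2}$ up to logarithms.

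## APPENDIX

*Proof of Lemma 1:* Let $L$ be $\log(dQ/dP)$ centred under $P$. By (2), $E_Pe^{4|L|}\le2$ if $\sigma_0$ is small enough. Since $dQ/dP=e^L/E_Pe^L$ and $E_Pe^L\ge1$,
$$E_P(dQ/dP)^2\le2,\qquad E_Q(dP/dQ)^2=E_Pe^L\,E_Pe^{-L}\le4 .$$
By (2), the $L^4$ norm of a quadratic is at most $C$ times its $L^2$ norm. The Cauchy–Schwarz inequality now gives the comparison of norms. Minimizing over additive constants gives the comparison of standard deviations. Finally,
$$d(P,Q)\le E_P|e^L-1|\le E_P|L|e^{|L|}\le2\sigma. \qquad\square$$

*Proof of Lemma 2:* In suitable coordinates, $q=a+\sum_l(\lambda_lZ_l^2+v_lZ_l)$, with independent standard normal $Z_l$ and $|\lambda_1|\ge|\lambda_2|\ge\cdots$. The $l$th term has variance $2\lambda_l^2+v_l^2$. Its characteristic function has modulus
$$(1+4\omega^2\lambda_l^2)^{-1/4}\exp\Big\{-\frac{\omega^2v_l^2}{2(1+4\omega^2\lambda_l^2)}\Big\},$$
which is nonincreasing in $\omega\ge0$. Let $\chi$ be the product of these moduli. The inequality of Esseen (1966) states that $P(|q|\le t)\le Ct\int_0^{1/t}\chi(\omega)\,d\omega$. We use it in two ways.

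(A) Suppose a subsum has standard deviation $\sigma'>0$ and all its coefficients satisfy $|\lambda_l|\le\sigma'/\ell$. Then $\chi(\omega)\le e^{-\omega^2\sigma'^2/10}$ for $\omega\le\ell/\sigma'$, and $\chi(\omega)\le e^{-\ell^2/10}\le t$ beyond that point. Hence $P(|q|\le t)\le Ct(1+1/\sigma')$.

(B) If $\lambda_2\neq0$, then $\chi(\omega)\le\min\{1,1/(2|\lambda_2|\omega)\}$. Hence $P(|q|\le t)\le Ct(1+\ell/|\lambda_2|)$.

Suppose that (i) fails. Applying (A) to the whole sum shows that $|\lambda_1|>\sigma/\ell\ge\ell^{-3}$. The subsum over $l\ge2$ has standard deviation at most $\ell^{-18}$, since otherwise (A) or (B) would give $P(|q|\le t)\le C\ell^{20}t$.

Completing the square in $Z_1$ gives $q=\pm w^2+r$. Here $w$ and $r$ are independent, $\operatorname{Var}w=|\lambda_1|\le\sigma$, and $r$ has standard deviation at most $\ell^{-18}$.

If $|Er|>\ell^{-16}$, then (2) shows that $|r|\ge\ell^{-16}/2$ with probability at least $1-t$. For fixed $r$, the set of $w$ with $|\pm w^2+r|\le t$ has length at most $Ct/\sqrt{|r|}$. The density of $w$ is at most $\ell^{3/2}$. Thus $P(|q|\le t)\le C\ell^{10}t$, a contradiction. So $|Er|\le\ell^{-16}$, and (ii) holds. $\square$

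*Proof of Theorem 1:* Let $\ell$ be the smallest integer not less than $\max\{\ell_0,\Delta^{-1},\log(1/t)\}$, where $\ell_0$ is a large absolute constant. We prove that $m(t)\le\ell^{22}\sqrt t$. Since $m(t)\le1$, we may assume $t\le\ell^{-44}$. Put
$$L_{ij}=\log(f_j/f_i),\qquad M_i=\max_{j\ne i}L_{ij}.$$

*Step 1: Localization.* Let $V_s=sX+W_s$ for $s\ge0$, where $W$ is a standard Brownian motion in $\mathbb R^p$ independent of $X$. Let $(\mathcal F_s)$ be the filtration of $V$, and let $\mathbb P_i$ be the law of $(X,V)$ when $X\sim P_i$.

By Bayes' formula, the conditional law $P_i^s$ of $X$ given $\mathcal F_s$ has density proportional to
$$f_i(x)\exp(x^\top V_s-s|x|^2/2).$$
It is normal, with the nonrandom covariance matrix $(\Sigma_i^{-1}+sI)^{-1}$. By optional stopping, the same formula gives the conditional law at a finite stopping time. Note that $dP_j^s/dP_i^s$ is proportional to $e^{L_{ij}}$.

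Let $\nu$ be the measure under which $X$ has density $f_{(1)}1_{\mathcal T_t}$ and $V$ is generated from $X$ as above. Its total mass is $m(t)$. Call the two populations with the largest values of $f_j(X)$ the *leaders*. Here and below, ties are broken by index.

On $\mathcal T_t$, each leader $i$ satisfies $f_{(1)}\le ef_i$ and $M_i\le t$. Hence, for any events $B_1,\dots,B_k$,
$$\nu(B_i\text{ occurs for some leader }i)\le e\sum_i\pi_i\,\mathbb P_i\{B_i,\ M_i(X)\le t\}. \tag{4}$$

Let $T_{ij}=T_{ji}$ be the first time at which the smaller of the standard deviations of $L_{ij}$ under $P_i^s$ and $P_j^s$ equals $\ell^{-2}$. At time zero both exceed $\ell^{-2}$, by (S) and Lemma 1. Both are continuous in $s$, and they tend to zero because $V_s/s\to X$. So $T_{ij}$ is an almost surely finite stopping time.

By Lemma 1, both standard deviations lie in $[\ell^{-2},C\ell^{-2}]$ at time $T_{ij}$. Let $b_{ij}$ be the mean of $L_{ij}$ under $P_i^{T_{ij}}$. Lemma 1 and (2) give
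$$|b_{ij}+b_{ji}|\le1,\qquad P_i^{T_{ij}}(|L_{ij}-b_{ij}|>1/2)\le t^3. \tag{5}$$

Call the pair *regular* if $L_{ij}$ satisfies Lemma 2(i) under both conditional laws at time $T_{ij}$. Otherwise call it *tangent*. For a tangent pair, Lemmas 1 and 2 provide a representation $L_{ij}=\pm w^2+r$ such that, under both laws,
$$\ell^{-4}\le\operatorname{Var}w\le1,\qquad\|r\|\le C\ell^{-15}. \tag{6}$$
Fix one such representation for each unordered pair, as a Borel function of $(T_{ij},V_{T_{ij}})$. Call $i$ the *narrow* member of the pair if the sign in $L_{ij}$ is positive. Since $L_{ji}=-L_{ij}$, exactly one member is narrow.

*Step 2: Dominated populations.* Let $B_i^1$ be the event that $b_{ij}>1$ for some $j$. Condition at the first time $T_{ij}$ at which this happens. Then (5) gives
$$\mathbb P_i\{B_i^1,\ M_i(X)\le t\}\le t^3. \tag{7}$$
If this event occurs for neither of the leaders $i,j$, then $b_{ij}\ge-2$ and $b_{ji}\ge-2$, again by (5).

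*Step 3: A short list of competitors.* Fix $i$. Order the indices $j$ with $b_{ij}\ge-2$ by increasing $T_{ij}$. Let $\mathcal L_i$ consist of the first $N=\lceil t^{-1/2}\rceil$ of them, or of all of them if there are fewer.

Each position in this list is filled at a stopping time, and its occupant is known at that time. An event that has conditional probability at most $u$ for each entry therefore occurs for some entry with probability at most $Nu$.

Let $B_i^2$ be the event that some $j\in\mathcal L_i$ satisfies one of the following:

- $L_{ij}(X)<-3$;
- the pair is regular and $|L_{ij}(X)|\le t$;
- the pair is tangent and its remainder satisfies $|r(X)|>\ell^{-13}$.

By (5), Lemma 2(i), (6) and (2),
$$\mathbb P_i(B_i^2)\le N(2t^3+\ell^{21}t)\le C\ell^{21}\sqrt t. \tag{8}$$

Suppose a leader $i$ has a list of length $N$ and $B_i^2$ fails. Then
$$\sum_lf_l(X)\ge Ne^{-3}f_i(X)\ge Ne^{-4}f_{(1)}(X).$$
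Since $\sum_lf_l$ integrates to one, this case has $\nu$-measure at most $e^4\sqrt t$.

Discard this case, and also those in which $B^1_i$ or $B^2_i$ occurs for a leader $i$. In the remaining case, each leader belongs to the list of the other. Their log-odds are at most $t$ in absolute value, so they form a tangent pair.

Let $J_i$ be the set of tangent entries $j\in\mathcal L_i$ for which $i$ is narrow. For $j\in J_i$ write $L_{ij}=w_j^2+r_j$, and put $\rho=\ell^{-6}$. If $i$ is the narrow leader, then every $j\in J_i$ satisfies $w_j(X)^2\le t+\ell^{-13}\le\rho^2$. Hence the event
$$B_i^3=\{|w_j(X)|\le\rho\text{ for all }j\in J_i,\ \text{ and }L_{ij}(X)\ge-t\text{ for some }j\in J_i\}$$
occurs. In view of (4), (7) and (8), it remains to prove that
$$\mathbb P_i\{B_i^3,\ M_i(X)\le t\}\le C\ell^{13}\sqrt t. \tag{9}$$

*Step 4: Few slabs are nearly independent.* Fix $i$ and work under $\mathbb P_i$. Write $T_j=T_{ij}$, $K_s=(\Sigma_i^{-1}+sI)^{-1}$ and $|a|_s^2=a^\top K_sa$. Let $a_j$ be the gradient of $w_j$. By (6), $\ell^{-2}\le|a_j|_{T_j}\le1$.

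Go through $J_i$ in order and select some of its members. If $j_1,\dots,j_g$ have been selected so far, select $j$ when
$$\min_{\alpha\in\mathbb R^g}\Big\{\Big|a_j-\sum_{l\le g}\alpha_la_{j_l}\Big|_{T_j}^2+\rho^2|\alpha|^2\Big\}>81\rho^2. \tag{10}$$
The first member of $J_i$ is always selected. The time $S_g$ of the $g$th selection is a stopping time.

Introduce standard normal variables $\xi_l$, independent of each other and of $(X,V)$, and put $O_l=w_{j_l}(X)+\rho\xi_l$. Given $\mathcal F_{S_{g+1}}$ and $O_1,\dots,O_g$, the variable $w_{j_{g+1}}(X)$ is normal. Its conditional variance is the left side of (10), so
$$\mathbb P_i(|O_{g+1}|\le2\rho\mid\mathcal F_{S_{g+1}},O_1,\dots,O_g)\le2/9 .$$
Thus the probability that there are at least $\ell$ selections, with $|O_l|\le2\rho$ for all $l\le\ell$, is at most $(2/9)^\ell$.

On $B_i^3$, these inequalities hold whenever $|\xi_l|\le1$ for all $l\le\ell$. Given $(X,V)$, this has probability at least $(2/3)^\ell$. Therefore
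$$\mathbb P_i(B_i^3,\text{ at least }\ell\text{ selections})\le3^{-\ell}\le t. \tag{11}$$

*Step 5: Convexity in a few directions.* For $1\le g<\ell$ and $s\ge S_g$, consider the Gram matrix
$$H_s=(a_{j_l}^\top K_sa_{j_{l'}})_{l,l'\le g}.$$
It decreases in the positive semidefinite order. Its trace is at most $g$ and decreases continuously and strictly to zero.

Call $s\ge S_g$ a *grid time* if $\operatorname{tr}H_s$ is a positive integer multiple of $\ell^{-5}$. Put
$$\mathcal V_g=\{K_sa_{j_l}:\ l\le g,\ s\text{ a grid time}\}.$$
Because $K_s$ is nonrandom, $\mathcal V_g$ is known at time $S_g$. The sets $\mathcal V_g$ with $g<\ell$ have at most $\ell^8$ members in total. A vector $v=K_sa_{j_l}$ in $\mathcal V_g$ satisfies
$$v^\top K_{s'}^{-1}v\le v^\top K_s^{-1}v=|a_{j_l}|_s^2\le1\qquad(s'\le s). \tag{12}$$

Suppose there are fewer than $\ell$ selections. We claim that for every $j\in J_i$, one of these vectors satisfies
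$$v^\top(\nabla^2L_{ij})v\ge\ell^{-10}. \tag{13}$$
Let $g$ be the number of selections up to and including the turn of $j$. Then
$$a_j=y+z,\qquad y=\sum_{l\le g}\alpha_la_{j_l},\qquad|\alpha|\le9,\qquad|z|_{T_j}\le9\rho .$$
This is trivial if $j$ was selected, and otherwise it follows from the failure of (10). In particular,
$$\alpha^\top H_{T_j}\alpha=|y|_{T_j}^2\ge\tfrac34\ell^{-4},$$
so $\operatorname{tr}H_{T_j}>\ell^{-5}$.

At the first grid time $s\ge T_j$, the trace has fallen by at most $\ell^{-5}$. Consequently
$$\sum_{l\le g}\alpha_l\,y^\top K_sa_{j_l}=\alpha^\top H_s\alpha\ge\tfrac34\ell^{-4}-81\ell^{-5}\ge\tfrac12\ell^{-4}.$$
Since $\sum_l|\alpha_l|\le9\sqrt\ell$, some $v=K_sa_{j_l}$ satisfies $|y^\top v|\ge2\ell^{-5}$. By (12), $|z^\top v|\le9\rho$, so $|a_j^\top v|\ge\ell^{-5}$. Moreover, (12) and (6) give
$$|v^\top(\nabla^2r_j)v|\le\|K_{T_j}^{1/2}(\nabla^2r_j)K_{T_j}^{1/2}\|_F\le\sqrt2\,\|r_j\|\le C\ell^{-15},$$
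where $\|\cdot\|_F$ is the Frobenius norm. As $\nabla^2L_{ij}=2a_ja_j^\top+\nabla^2r_j$, claim (13) follows.

For a vector $v$, let $M_{i,v}$ be the maximum of $L_{ij}$ over *all* $j\ne i$ that satisfy (13), or $-\infty$ if there are none. Suppose that $B_i^3$ occurs, that $M_i(X)\le t$, and that there are fewer than $\ell$ selections. By the claim, $|M_{i,v}(X)|\le t$ for one of our vectors $v$.

Fix $v\in\mathcal V_g$ with $M_{i,v}$ finite, and condition on $\mathcal F_{S_g}$. By (12), we can write $X=X'+Uv$, where $U$ is normal, independent of $X'$, and has variance at least one.

The function $u\mapsto M_{i,v}(X'+uv)$ is strongly convex with modulus $\ell^{-10}$. On either side of its minimum, it changes by at least $\ell^{-10}u_0^2/2$ over any interval of length $u_0$. It therefore lies in $[-t,t]$ on a set of length at most $4\ell^5\sqrt t$. Hence
$$\mathbb P_i(|M_{i,v}(X)|\le t\mid\mathcal F_{S_g})\le4\ell^5\sqrt t .$$
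Summing over at most $\ell^8$ vectors and adding (11) proves (9), and with it the theorem. $\square$

*Proof of Proposition 1:* Let $\hat f_j$ be $\pi_j$ times the density of $\hat P_j$, and put $u_j=\log(\hat f_j/f_j)$. Then $E_{P_j}|e^{u_j}-1|=2d_j$.

If $d_j\le1/8$, Markov's inequality gives $P_j(|u_j|\le8d_j)\ge1/2$, so (3) implies $\|u_j\|\le Cd_j$. The same argument applies under $\hat P_j$. By (2),
$$(P_j+\hat P_j)(|u_j|>t/2)\le Ce^{-ct/d_j}. \tag{14}$$
After enlarging $C$, this also holds for $d_j>1/8$.

At a point $x$, let $i$ be the optimal decision and let $j=\hat\delta(x)$. There are three cases.

- If $|u_i|,|u_j|\le t/2$, then $f_j\ge e^{-t}f_i$, so the loss $f_i-f_j$ is at most $tf_{(1)}1_{\mathcal T_t}$.
- If $|u_i|>t/2$, the loss is at most $f_i$.
- If $|u_i|\le t/2<|u_j|$, the loss is at most $f_i\le2\hat f_i\le2\hat f_j$.

Integrating and using (14) completes the proof. $\square$

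*Proof of Proposition 2:* Write $z$ for the original coordinates and $y$ for the new one. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

The function $(1-\varepsilon)\max_\pm\phi(y\pm\varepsilon)$ has integral $2(1-\varepsilon)\Phi(\varepsilon)\le1$. The $Q_j$ can therefore be chosen so that no $G_j$ depends on the signs. Take the signs independent and uniform. The average probability of correct classification of any rule is then at most $\int f_{(1)}(z)\,dz$.

A rule that knows the signs can do better. Let it choose the best population according to $z$, except that it switches to the runner-up when $z\in\mathcal T_\varepsilon$, $y\ge1$, the best population has sign $-1$, and the runner-up has sign $+1$. The gain at such a point is
$$f_{(2)}(z)\phi(y-\varepsilon)-f_{(1)}(z)\phi(y+\varepsilon)\ge\varepsilon f_{(1)}(z)\phi(y+\varepsilon).$$
The average excess error is thus at least $\varepsilon\,\Phi(-3/2)\,m(\varepsilon)/4$. $\square$

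*Proof of Corollary 1:* At a point $x$, let $i$ maximize $\eta$ and let $j$ maximize $\hat\eta$. The points with $\eta_j\ge e^{-t}\eta_i$ contribute at most $t\,m(t)$ to the excess error. At the other points, for $t\le1$,
$$\sum_l\eta_l\log\frac{\eta_l}{\hat\eta_l}\ge\sum_l(\sqrt{\eta_l}-\sqrt{\hat\eta_l})^2\ge\frac{(\sqrt{\eta_i}-\sqrt{\eta_j})^2}{2}\ge\frac{t}{16}(\eta_i-\eta_j).$$
Hence $\mathcal R\le t\,m(t)+16D/t$. Take $t=D^{2/5}$ and apply Theorem 1. $\square$

*Proof of Theorem 2:* We may assume $h<1$. The total variation distance between two normal laws is attained on $\mathcal A$. Therefore
$$d_j\le2\varepsilon+2Z_j+1/n,\qquad Z_j=\sup_{A\in\mathcal A}|G_{j,n}(A)-G_j(A)|.$$
The class $\mathcal A$ has VC dimension at most $(p+1)(p+2)/2$. Thus $EZ_j\le Cp/\sqrt n$, and $P(Z_j>EZ_j+y)\le e^{-2ny^2}$ for $y>0$ (Devroye & Lugosi 2001, Chapters 2–4).

Put $\Lambda=\log(e/h)$. Since $nh^2\ge1$, each $d_j$ is at most $Ch\Lambda^{1/2}$ with probability at least $1-h^2$. Take $t=C'h\Lambda^{3/2}$, with $C'$ a large absolute constant. Then $Ee^{-ct/d_j}\le2h^2$ for each $j$, so no union bound over the populations is needed.

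If $t>1$, the assertion is trivial. Otherwise Proposition 1 and Theorem 1 give
$$E\,\mathcal R(\hat\delta^*)\le Ch^{3/2}\Lambda^{9/4}\{\Delta^{-1}+\log(1/h)\}^{22}+Ch^2,$$
which implies the stated bound. $\square$

*Proof of Theorem 3:* Choose $\beta=\beta(\Delta)$ such that $N(\beta,1/2)$ and $N(0,1)$ are at distance at least $\Delta$. Their density ratio is
$$\psi(z)=\sqrt2\,e^{\beta^2}e^{-(z-2\beta)^2/2}.$$
Unused coordinates are taken to be independent and standard normal in every population.

(b) Let population $j$ on $\mathbb R^k$ have independent coordinates, the $j$th being $N(\beta,1/2)$ and the others $N(0,1)$. Condition (S) holds, and $f_j(z)=k^{-1}\phi_k(z)\psi(z_j)$, where $\phi_k$ is the standard normal density on $\mathbb R^k$.

Under $\phi_k$, at least two coordinates lie within $1/k$ of $2\beta$ with probability at least $c_\Delta$. Such a point belongs to $\mathcal T_\varepsilon$ and has $f_{(1)}\ge\phi_k/k$. Thus $m(\varepsilon)\ge c_\Delta\sqrt\varepsilon$, and Proposition 2 applies.

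(a) It suffices to treat $k=2$. Indeed, adding remote known populations with total prior probability $u$ lowers the minimax excess error by at most $2u$, and $u$ can be arbitrarily small.

Let the first coordinate $z$ be $N(0,1)$ in population 1 and $N(\beta,1/2)$ in population 2. For $0\le\gamma\le1$, choose the priors so that
$$\pi_2\psi(z)/\pi_1=\exp\{\gamma-(z-2\beta)^2/2\}.$$
For $\gamma=0$ we have $m(\varepsilon)\ge c_\Delta\sqrt\varepsilon$. Proposition 2 then gives the lower bound $c_\Delta\varepsilon^{3/2}$.

It remains to obtain the sampling term, for which we take $Q_j=P_j$. Put $p'=p-1$ and $\theta=c_0\min(1,p'/\sqrt n)$, with $c_0$ a small absolute constant. Let $\Gamma$ range over the symmetric $p'\times p'$ matrices with entries $\pm\theta/p'$, so that $\|\Gamma\|_F=\theta$.

The remaining coordinates $y$ are independent of $z$. They are $N(0,I)$ in population 1 and $N(0,(I+\Gamma)^{-1})$ in population 2. Then
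$$\log(f_2/f_1)=\gamma-(z-2\beta)^2/2+u_\Gamma(y),\qquad u_\Gamma(y)=\tfrac12\log\det(I+\Gamma)-\tfrac12y^\top\Gamma y.$$
Under $N(0,I)$ we have $\|u_\Gamma\|\le C\theta$ and $\|u_\Gamma-u_{\Gamma'}\|\ge\|\Gamma-\Gamma'\|_F/\sqrt2$. By (2) and (3), there is an absolute constant $C_1$ such that, with probability at least $1/2$,
$$|u_\Gamma|,\ |u_{\Gamma'}|\le C_1\theta,\qquad|u_\Gamma-u_{\Gamma'}|\ge c\|\Gamma-\Gamma'\|_F .$$
Take $\gamma=2C_1\theta$, with $c_0$ so small that $3C_1\theta\le1$.

For such $y$, consider the $z$ for which $(z-2\beta)^2/2$ lies in the middle third between $\gamma+u_\Gamma$ and $\gamma+u_{\Gamma'}$. They lie within distance 2 of $2\beta$ and form a set of length at least $c|u_\Gamma-u_{\Gamma'}|/\sqrt\theta$. On this set the two models call for opposite decisions, and the wrong decision costs at least $cf_1|u_\Gamma-u_{\Gamma'}|$. Every rule therefore satisfies
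$$\mathcal R_\Gamma(\delta)+\mathcal R_{\Gamma'}(\delta)\ge c_\Delta\|\Gamma-\Gamma'\|_F^2/\sqrt\theta .$$
If $\hat\Gamma$ minimizes $\mathcal R_{\Gamma'}(\hat\delta)$ over $\Gamma'$, it follows that $\mathcal R_\Gamma(\hat\delta)\ge c_\Delta\|\hat\Gamma-\Gamma\|_F^2/\sqrt\theta$.

Changing one of the $p'(p'+1)/2$ signs changes the law of the sample by Kullback–Leibler divergence at most $Cn\theta^2/p'^2\le Cc_0^2$. For small $c_0$, the total variation distance is then at most $1/2$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), there is a $\Gamma$ for which $\hat\Gamma$ gets at least a quarter of the signs wrong on average.

For this $\Gamma$ we have $E\|\hat\Gamma-\Gamma\|_F^2\ge\theta^2/2$, and so $E\,\mathcal R_\Gamma(\hat\delta)\ge c_\Delta\theta^{3/2}$. Taking the larger of the two lower bounds proves (a). $\square$
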